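\documentclass[runningheads]{llncs}
\usepackage{bm,amsmath,amssymb}

\spnewtheorem{defn}{Definition}{\bfseries}{}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\rpd}{\mathsf{RPDim}}
\newcommand{\msr}{\mathsf{SgnRnk}}

\begin{document}
\title{Revealed Preference Dimension\\ via the Column Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revealed Preference Dimension via the Column Space}
\institute{}
\maketitle

\begin{abstract}
The revealed preference dimension of a directed graph is the least number of
goods with which consumer data can generate the graph. A theorem of Boodaghians
states that it is one less than the sign rank of the signed adjacency matrix,
once a source and a sink have been added to the graph. This paper gives a short,
self-contained proof, in which the prices are read off from a single basis of a
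hyperplane in the column space. We assume that price vectors are non-zero and
that the chosen bundles are distinct. The original proof uses both conditions
tacitly, and we show that the formula is false without either one, though it is
never off by more than one. Ties in cost, which the original proof does not
treat, are allowed.
\keywords{Revealed Preference \and Matrix Sign Rank \and Column Space.}
\end{abstract}

\section{Introduction}
A consumer's valuation is hidden from an observer, but her purchases are not.
The theory of {\em revealed preference}, which began with
Samuelson~\cite{Sam38}, studies what the purchases say about the valuation. In a
market with $d$ goods, a bundle $\bm x$ costs $\ip{\bm p,\bm x}$ at prices
$\bm p\in\R^d_{\geq0}$. A consumer who buys $\bm x$ when $\bm y$ is cheaper is
taken to prefer $\bm x$ to $\bm y$. The classical results of
Houthakker~\cite{Hou50} and Afriat~\cite{Afr67} relate the rationality of the
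consumer to the absence of cycles among such comparisons.

\medskip\noindent\textbf{Preference Graphs and Market Dimension:}
Observations $(\bm p_1,\bm x_1),\dotsc,(\bm p_n,\bm x_n)$ define a directed
graph, with an edge from $i$ to $j$ when $\bm x_j$ is cheaper than $\bm x_i$ at
prices $\bm p_i$. Deb and Pai~\cite{DP14} proved that every graph arises when
there are enough goods, and that no fixed number of goods suffices for all
graphs. This leads to a problem which is attributed in~\cite{Boo18} to
Echenique.

\bigskip
\noindent\textbf{Question:} How many goods are needed to generate a given
directed graph?
\bigskip

Boodaghians~\cite{Boo18} named this number the {\em RP dimension}, and expressed
it through the {\em sign rank}, the least rank of a real matrix with prescribed
signs. His is the only earlier proof that we know of. Most of it is spent on
turning a low-rank matrix into data with non-negative prices. The matrix is
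first factored, which gives prices of arbitrary sign. A change of coordinates
then produces an intermediate object, called a weak realization. Lastly, a
simplicial cone is built around the price vectors, and a second change of
coordinates carries it to the non-negative orthant.

\subsubsection*{Summary of the results.}
This paper replaces those three stages with one choice of basis. After
rescaling, the differences between the columns of the matrix lie in a hyperplane
of its column space, and one of these differences is a positive vector. The
hyperplane therefore has a basis of positive vectors. Each basis vector is one
good, and its entries are the prices of that good at the various observations.
No weak realization, cone, or transformation of the data is needed.

The formula is proved for data with non-zero price vectors and distinct bundles.
These conditions are absent from the definition printed in~\cite{Boo18}, but the
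proof there relies on them, and we show that neither can be dropped. That proof
in fact needs more, namely that no two bundles are tied in cost at the prices of
one of them. We remove this further requirement with a one-line perturbation.

Several ingredients are borrowed. From~\cite{Boo18} we keep the source and the
sink, their use in rescaling the columns and in finding a positive direction,
and the rank bound for the matrix of cost differences. That bound is an instance
of the usual correspondence between sign patterns and point-hyperplane
configurations (see {\em e.g.}~\cite{JGG13}). Adding multiples of a positive
vector to the vectors of a basis is a standard device, used for instance by
Gillis and Kumar~\cite[Theorem~2]{GK15} for semi-nonnegative matrix
factorization. The perturbation adapts the paraboloid lifting of computational
geometry~\cite{ES86}, and is similar in spirit to the strictly concave
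perturbation of Afriat's utility function by Matzkin and Richter~\cite{MR91}.
None of the results of these papers is assumed below.

\section{Model, Definitions, and Statement of Results}\label{sec:model}
Throughout, $G$ is a directed graph on $V=\{1,\dotsc,n\}$, where $n\geq1$. It
has no loops, but may have cycles, including cycles of length two. A vector is
{\em positive} if all of its entries are strictly positive. We write $\bm 1$ for
the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

\begin{defn}[RP realization]\label{def:realization}
A {\em realization} of $G$ in $\R^d$ assigns to each vertex $i$ a price vector
$\bm p_i\in\R^d_{\geq0}$ and a bundle $\bm x_i\in\R^d$ so that, for all
$i\neq j$,
\begin{equation}\label{eq:edge}
  (i,j)\text{ is an edge}\quad\iff\quad \ip{\bm p_i,\bm x_i-\bm x_j}>0 .
\end{equation}
It is {\em proper} if no $\bm p_i$ is the zero vector and the bundles are
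pairwise distinct. A {\em tie} is a pair $i\neq j$ with
$\ip{\bm p_i,\bm x_i-\bm x_j}=0$.
\end{defn}

\begin{defn}[RP dimension]
$\rpd(G)$ is the least $d\geq1$ for which $G$ has a proper realization in
$\R^d$. When improper realizations are also admitted, the least $d\geq 1$ is
denoted $\rpd_0(G)$.
\end{defn}

On two or more vertices, a realization without ties is automatically proper.
Ties are excluded explicitly in~\cite{BV15}. They are excluded implicitly in the
proof of \cite[Lemma~2]{Boo18}, which takes $\ip{\bm p_i,\bm x_i-\bm x_j}$ to be
strictly negative at every non-edge with $i\neq j$. Thus, proper realizations
include all of those to which the original argument applies.

\begin{defn}[Sign rank]
For a matrix $M$ with entries in $\{+,-,0\}$, $\msr(M)$ is the least rank of a
real matrix whose entrywise sign pattern is $M$.
\end{defn}

\begin{defn}[Augmented graph and its sign matrix]
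The graph $G^+$ consists of $G$, two new vertices $s$ and $t$, the edge $(s,t)$,
and the edges $(s,v)$ and $(v,t)$ for every $v\in V$. The matrix $M(G^+)$ is
indexed by $V\cup\{s,t\}$. It has $0$ on the diagonal, $+$ at the edges of
$G^+$, and $-$ elsewhere.
\end{defn}

\subsection{Results}\label{sec:results}
The first result is the main theorem of~\cite{Boo18}, with its hypothesis made
explicit.

\begin{theorem}[Boodaghians]\label{thm:main}
For every directed graph $G$, the RP dimension, taken over proper realizations,
satisfies
\[
  \rpd(G)=\rpd(G^+)=\msr(M(G^+))-1 .
\]
\end{theorem}

We turn a matrix with sign pattern $M(G^+)$ into a realization of $G^+$, and a
realization of $G$ into such a matrix. This closes a cycle of three
inequalities, and so gives both equalities at once.

The second result is not needed for the first. It shows that properness is
required by the statement itself, and measures what happens without it.

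\begin{theorem}\label{thm:improper}
Theorem~\ref{thm:main} becomes false if either zero price vectors or repeated
bundles are admitted. However, for every $G$, setting $r=\msr(M(G^+))$, we have
\[
  r-2\;\leq\;\rpd_0(G)\;\leq\;\rpd_0(G^+)\;\leq\;r-1 .
\]
\end{theorem}

\section{Prices from the Column Space -- Proof of Theorem~\ref{thm:main}}
We start with the passage from matrices to markets. With the indices listed in
the order $s,\,V,\,t$, we have the block form
\begin{equation}\label{eq:block}
  M(G^+)=\begin{bmatrix}0&+&+\\ -&*&+\\ -&-&0\end{bmatrix}.
\end{equation}
So in any real matrix with this pattern, row $s$ minus row $t$ is positive, and
column $t$ minus column $s$ is positive.

\begin{lemma}\label{lem:market}
If a matrix $A$ of rank $r$ has sign pattern $M(G^+)$, then $G^+$ has a
realization in $\R^{r-1}$ with positive prices and no ties.
\end{lemma}
\begin{proof}
Divide each column $j$ by $A_{sj}-A_{tj}>0$. This preserves the signs and the
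rank, so we may assume that $A_{sj}-A_{tj}=1$ for all $j$. Let $\bm a_j$ denote
column $j$, and let
\[
  W=\{\bm w\text{ in the column space of }A \;:\; w_s=w_t\}.
\]
Then $W$ has dimension $r-1$, and it contains every difference
$\bm a_t-\bm a_j$. In particular it contains the positive vector
$\bm u=\bm a_t-\bm a_s$. Extend $\bm u$ to a basis of $W$, and add a large
multiple of $\bm u$ to each of the other basis vectors. This gives a basis of
$W$ made of positive vectors.

Let $P$ be the matrix with these $r-1$ vectors as its columns. Take $\bm p_i$ to
be row $i$ of $P$, and define $\bm x_j\in\R^{r-1}$ by
$P\bm x_j=\bm a_t-\bm a_j$. Entry $i$ of the identity
$P(\bm x_i-\bm x_j)=\bm a_j-\bm a_i$ reads
\[
  \ip{\bm p_i,\bm x_i-\bm x_j}=A_{ij}-A_{ii}=A_{ij}.
\]
For $i\neq j$, this is positive if $(i,j)$ is an edge and negative
otherwise.\qed
\end{proof}

For the opposite direction, we use the matrix of cost differences. The parameter
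$\epsilon$ below serves only to break ties. In the tie-free setting of the
original proof, one may set $\epsilon=0$ and stop after the rank bound.

\begin{lemma}\label{lem:matrix}
If $G$ has a proper realization in $\R^d$, then $\msr(M(G^+))\leq d+1$.
\end{lemma}
\begin{proof}
The price vectors are non-negative and non-zero, so we may scale them to have
$\ip{\bm p_i,\bm 1}=1$. Set $\bm p_s=\bm p_t=\bm 1/d$, $\bm x_s=K\bm 1$ and
$\bm x_t=-K\bm 1$, where $K$ exceeds the absolute value of every coordinate of
$\bm x_1,\dotsc,\bm x_n$. At each of the price vectors, $\bm x_s$ costs $K$,
$\bm x_t$ costs $-K$, and all other costs lie strictly in between. Hence we have
a proper realization of $G^+$. For $i,j\in V\cup\{s,t\}$, put
\[
  \bm q_i=\bm p_i-2\epsilon\bm x_i,\qquad
  \bm y_j=\bm x_j+\epsilon\|\bm x_j\|^2\bm 1,\qquad
  A_{ij}=\ip{\bm q_i,\bm y_i}-\ip{\bm q_i,\bm y_j}.
\]
The matrix $A$ has zero diagonal. Its two terms are matrices of rank at most $1$
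and $d$, so its rank is at most $d+1$. Expanding, and using
$\ip{\bm p_i,\bm 1}=1$, we get
\begin{equation}\label{eq:bend}
  A_{ij}=\ip{\bm p_i,\bm x_i-\bm x_j}-\epsilon\|\bm x_i-\bm x_j\|^2
         +O(\epsilon^2).
\end{equation}
The bundles are distinct, so for small $\epsilon>0$ and all $i\neq j$, this is
positive if $\ip{\bm p_i,\bm x_i-\bm x_j}>0$ and negative otherwise. Thus $A$
has sign pattern $M(G^+)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The realization given by Lemma~\ref{lem:market} is proper, and any proper
realization of $G^+$ restricts to one of $G$. Together with
Lemma~\ref{lem:matrix}, this gives
\[
  \rpd(G)\;\leq\;\rpd(G^+)\;\leq\;\msr(M(G^+))-1\;\leq\;\rpd(G),
\]
so equality holds throughout.\qed
\end{proof}

\begin{remark}
The same proof covers the other usual conventions for proper data. If a tie is
counted as an edge, so that \eqref{eq:edge} has $\geq$ in place of $>$, take
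$\epsilon$ small and negative in~\eqref{eq:bend}. Lemma~\ref{lem:market} needs
no change, as it produces no ties. For the same reason, forbidding ties does not
alter the dimension. Finally, one may require positive bundles and unit budgets:
translate all bundles by a large multiple of $\bm 1$, and then scale each
$\bm p_i$ so that $\ip{\bm p_i,\bm x_i}=1$.
\end{remark}

\section{Zero Prices and Repeated Bundles -- Proof of
Theorem~\ref{thm:improper}}
We first give the counterexample, and then show that one extra good makes any
realization proper.

\begin{proof}[of Theorem~\ref{thm:improper}]
Let $G$ have two vertices and no edges. With a single good, non-zero prices and
distinct bundles force an edge from the larger bundle to the smaller. Hence
$\msr(M(G^+))-1=\rpd(G)\geq2$ by Theorem~\ref{thm:main}. Yet $G$ is realized in
$\R^1$ by $p_1=p_2=1$ and $x_1=x_2=1$, where the prices are non-zero. It is also
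realized by $p_1=p_2=0$, $x_1=1$ and $x_2=2$, where the bundles are distinct. So
neither condition can be dropped.

Now let $G$ be arbitrary. Restriction and Lemma~\ref{lem:market} give
$\rpd_0(G)\leq\rpd_0(G^+)\leq r-1$. For the lower bound, take any realization of
$G$ in $\R^d$, and let $Z=\{i:\bm p_i=\bm 0\}$. Make the bundles indexed by $Z$
pairwise distinct by adding small positive multiples of $\bm 1$ to them. Each
quantity $\ip{\bm p_i,\bm x_i-\bm x_j}$ is unchanged or decreases slightly, so
we still have a realization of $G$.

Next, add one good. At an observation $i\in Z$, give it price $1$ and quantity
$0$. At an observation $i\notin Z$, give it price $0$ and quantity $i$. All
price vectors are now non-zero and all bundles are distinct. The quantity
$\ip{\bm p_i,\bm x_i-\bm x_j}$ is unchanged for $i\notin Z$, and remains
non-positive for $i\in Z$. We have therefore found a proper realization of $G$
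in $\R^{d+1}$, and Theorem~\ref{thm:main} gives $r-1\leq d+1$.\qed
\end{proof}

\section{Further Work}
Theorem~\ref{thm:improper} leaves two possible values for $\rpd_0(G)$, and it
would be interesting to describe the graphs for which improper data saves a
good. The complexity of computing $\rpd(G)$, a question raised in~\cite{Boo18},
is not treated here.

\end{document}
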